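# Quickest Change Detection in Presence of a Covert Adversary with Feedback: Minimax Damage and a Bessel Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramtin, Nain and Towsley studied an adversary who commits to one post-change distribution and whose damage per observation is the power $\rho\in(0,1)$ of a Kullback–Leibler divergence. Its total damage before detection is at most of order $\gamma^{1-\rho}$, where $\gamma$ is the false alarm constraint. We ask what happens when the adversary sees the observations and may draw a new distribution at every step, and we solve the resulting game to first order under Lorden's criterion. In smooth parametric models with mixture curvature $\beta>0$, the minimax damage is asymptotic to $\big(\rho^2/((2-\rho)\beta^2)\big)^{\rho/2}\gamma^{1-\rho/2}$. The Gaussian model has $\beta^2=2$ and the exponential model has $\beta^2=4$. The optimal detector is a discrete Bessel process of dimension $2-\rho$ driven by the data. It is asymptotically unique, and every CuSum, generalized likelihood ratio or moving-window rule loses a constant factor. The optimal attack is covert and uses no knowledge of $\gamma$ or of the detector. For an arbitrary set of actions we also determine the minimax damage within universal constants, for every $\gamma\ge1$.

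## I. Introduction

In quickest change detection (QCD), a detector watches a stream of observations whose law changes at an unknown time. It must raise an alarm soon after the change while keeping the average time to false alarm above a level $\gamma$. When both laws are known, Page's CuSum rule [1] minimizes Lorden's worst-case delay [2], [3], and this delay grows like $\log\gamma$.

An adversary can make the change hard to see. Following the literature on covert communication [4], [5], it is called *covert* if the best achievable delay is of order $\gamma$. Ramtin, Nain and Towsley [6] let the adversary choose a stationary post-change density as a function of $\gamma$. They measure damage per observation by $D^\rho$, where $D$ is the Kullback–Leibler (KL) divergence between the two densities. Total damage is then largest when $D$ is of order $1/\gamma$, and it is of order $\gamma^{1-\rho}$.

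That adversary decides once, and the CuSum rule is tuned to its decision. However, an adversary who can alter a data stream can often read it as well, and can reconsider after every observation. How much damage can it then cause, and which detector should be used against it?

Earlier work treats neighboring problems. The Brownian analogue of [6] is in [7], and non-stationary attacks on the CuSum rule are studied in [8]. Mallik and Reeves [9] minimize the worst expected loss of material for specific tests. The trade-off between impact and detectability has been analyzed with QCD tools for Markov decision processes [10] and for correlated equilibria [11]. Ekström, Lindensjö and Olofsson [12] solve a Bayesian, discounted game between a stopper and a fraudster who controls a drift. Santi, Chen and Gündüz [13] allow history-dependent attacks, with a fixed horizon and a KL budget, and obtain a square-root law up to constants. To our knowledge, the minimax damage for the criterion of [6], over all detectors and all attacks, has not been considered.

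We first find the order of this quantity without regularity assumptions. Under two conditions we then find its exact asymptotics and an asymptotic saddle point. The detector's strategy is a scalar recursion that drifts *upward* before the change, whereas the CuSum statistic drifts downward. The adversary's strategy is to track the likelihood ratio of its own attack and to cause damage at a rate inversely proportional to it. This single attack is asymptotically optimal at all large $\gamma$, even against a detector who knows it.

The proofs borrow several ideas. The sharp lower bound averages Lorden's criterion against the resets of a likelihood ratio, as Moustakides does in [3]. The order bounds use Lai's blocking argument [14] and the duality between moduli of continuity and linear statistics [15], [16]. Markov chains with Bessel behavior go back to Lamperti [17]. The larger exponent $1-\rho/2$ comes from randomization: perturbations of opposite signs cancel to first order, as is familiar from covert communication [4] and mixture estimation [18]. The new elements are the exact value, the two optimal strategies, and the uniqueness of the detector.

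Section II defines the game, and Section III contains the general results. Section IV treats the Gaussian and exponential models of [6], and Section V concludes. Two proofs are deferred to appendices.

## II. Basic elements of change-point detection with adversarial feedback

The observations $X_1,X_2,\ldots$ take values in a measurable space $\mathcal X$, and $\mathcal F_k=\sigma(X_1,\ldots,X_k)$. Before the change they are i.i.d. with known probability density function (pdf) $q$.

The adversary has a measurable space $\mathcal A$ of *actions*. Action $\theta$ gives the next observation the pdf $q_\theta=L_\theta\,q$, with $L_\theta(x)$ jointly measurable, and causes damage $c(\theta)\ge0$. We assume that $c$ is measurable and bounded, and that there is an idle action $0$ with $q_0=q$ and $c(0)=0$. The damage function of [6] is
$$
c(\theta)=D(q\|q_\theta)^\rho,\qquad 0<\rho<1. \tag{1}
$$
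A *mixed action* is a probability measure $\pi$ on $\mathcal A$. We set $L_\pi=\int L_\theta\,d\pi$ and $c(\pi)=\int c\,d\pi$. Other functions of $\theta$ are extended to mixed actions in the same way.

An *attack* is a family $\psi=(\pi_{t,k})_{1\le t\le k}$, where $\pi_{t,k}$ is an $\mathcal F_{k-1}$-measurable mixed action. If the attack is launched at time $t$, then for $k\ge t$ the conditional pdf of $X_k$ given $\mathcal F_{k-1}$ is $L_{\pi_{t,k}}q$. The corresponding expectation is $\mathbb E_t^\psi$, while $\mathbb E_\infty$ and $\mathbb P_\infty$ refer to the absence of an attack. An adversary with hidden memory is covered by taking $\pi_{t,k}$ to be the conditional law of its action given $\mathcal F_{k-1}$.

Let $\mathcal T_\gamma$ be the set of stopping times $T\ge1$ with $\mathbb E_\infty[T]\ge\gamma$. Replacing delay by damage in Lorden's criterion gives
$$
J(T,\psi)=\sup_{t\ge1}\ \operatorname{ess\,sup}\ \mathbb E_t^\psi\Big[\sum_{k=t}^{T}c(\pi_{t,k})\,\Big|\,\mathcal F_{t-1}\Big]. \tag{2}
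$$
The lower and upper values of the game are
$$
\underline d(\gamma)=\sup_\psi\inf_{T\in\mathcal T_\gamma}J(T,\psi)\ \le\ \overline d(\gamma)=\inf_{T\in\mathcal T_\gamma}\sup_\psi J(T,\psi).
$$
In $\underline d$ the detector knows the attack, as in [6]. In $\overline d$ the adversary knows the detector. The optimal worst-case delay $n(\gamma,\psi)$ is the infimum over $\mathcal T_\gamma$ of (2) with each summand replaced by $1$. An attack is *covert* if $n(\gamma,\psi)=\Theta(\gamma)$.

If $\psi$ always plays the same action $\theta$, then $\inf_TJ(T,\psi)$ is the total damage of [6]. For Gaussian and exponential models with $\gamma D(q\|q_\theta)\to y\in(0,\infty)$, it is shown there to be asymptotic to
$$
y^{\rho-1}G(y)\,\gamma^{1-\rho},\qquad\text{where } G(e^h-h-1)=e^{-h}+h-1\ \text{ for } h>0. \tag{3}
$$
We use (3) only for comparison.

*Notation:* $\mathbb E_q$, $\mathbb E_\theta$ and $\mathbb E_\pi$ are expectations for one observation with pdf $q$, $q_\theta$ and $L_\pi q$, and $\|\cdot\|_r$ is the norm of $L^r(q)$. We write $f\sim g$ if $f/g\to1$. Constants denoted by $C$ may change from line to line, but never depend on $\gamma$, the stopping time, the attack or the history.

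## III. Limiting behavior of the minimax damage

We begin with the order of magnitude. Define
$$
\Delta(\pi)=\mathbb E_q\Big[\frac{(L_\pi-1)^2}{L_\pi+1}\Big],\qquad \omega(\gamma)=\sup\{c(\pi):\Delta(\pi)\le1/\gamma\}.
$$
The quantity $\Delta(\pi)$ lies between the squared Hellinger distance $\|\sqrt{L_\pi}-1\|_2^2$ and twice that distance.

**Proposition III.1 (Order of the damage).** For every set of actions and every $\gamma\ge1$,
$$
\tfrac1{16}\,\gamma\,\omega(\gamma)\le\underline d(\gamma)\le\overline d(\gamma)\le6\,\gamma\,\omega(\gamma).
$$

The proof is in Appendix A. Its lower bound repeats a single mixed action, so feedback affects the damage by at most a constant factor.

Exact asymptotics require two conditions, involving constants $a\in(0,1)$ and $\kappa>0$. The first says that a single statistic responds to every damaging action. The second says that the adversary can make this response as weak as the first allows.

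**(A)** There is a measurable function $s$ with $\mathbb E_q[s]=0$, $\mathbb E_q[s^2]=1$, $\sup_\theta\mathbb E_\theta[s^4]<\infty$, and $m(\theta):=\mathbb E_\theta[s]\ge0$ for all $\theta$. Moreover, for every $\eta>0$ there is $\delta>0$ such that
$$
m(\theta)\le\delta\quad\Longrightarrow\quad\mathbb E_\theta[s^2]\ge1-\eta\ \text{ and }\ c(\theta)\le(1+\eta)\,\kappa\,m(\theta)^a.
$$

**(B)** There is a measurable family of mixed actions $(\pi_\epsilon)_{0<\epsilon\le\epsilon_0}$ such that $U_\epsilon:=(L_{\pi_\epsilon}-1)/\epsilon$ is bounded in $L^{1+2/a}(q)$ and, as $\epsilon\to0$,
$$
\mathbb E_q[U_\epsilon^2]\to1,\qquad c(\pi_\epsilon)\sim\kappa\,\epsilon^a.
$$

By decreasing $\epsilon_0$, we may assume that $\epsilon_0\le1$ and that $\mathbb E_q[U_\epsilon^2]\ge1/2$ for all $\epsilon\le\epsilon_0$. Proposition III.5 will verify both conditions for smooth parametric families. The value of the game will turn out to be
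$$
d^\star(\gamma)=\kappa\Big(\frac{a^2}{2-a}\Big)^{a/2}\gamma^{1-a/2}.
$$

Let $u(y)=\sqrt{(y^+)^2+1-a}$ and $b=\sqrt{(2-a)\gamma}$. The *Bessel rule* is
$$
B_0=0,\qquad B_k=u\big(B_{k-1}+s(X_k)\big),\qquad T_\gamma=\inf\{k\ge1:B_k\ge b\}. \tag{4}
$$
Before the change and far from the origin, $B_k$ has increments of variance about $1$ and mean about $(1-a)/(2B_{k-1})$. These are the coefficients of a Bessel process of dimension $2-a$.

**Proposition III.2 (The detector).** Under (A), $T_\gamma\in\mathcal T_\gamma$ for every $\gamma\ge1$, and
$$
\sup_\psi J(T_\gamma,\psi)\le(1+o(1))\,d^\star(\gamma).
$$

*Proof:* We have $\mathbb E_\infty[B_k^2\mid\mathcal F_{k-1}]\le B_{k-1}^2+2-a$. If $\mathbb E_\infty[T_\gamma]<\infty$, optional stopping and Fatou's lemma give $b^2\le(2-a)\mathbb E_\infty[T_\gamma]$. Hence $T_\gamma\in\mathcal T_\gamma$.

For $y\ge0$ and $r\in[1,2]$, define the drift
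$$
\Gamma_r(y,\theta)=\mathbb E_\theta[u(y+s)^r]-y^r.
$$
The function $u^r$ is convex and nondecreasing, so Jensen's inequality gives
$$
\Gamma_r(y,\theta)\ge u(y+m(\theta))^r-y^r\ge0,\qquad \Gamma_2(y,\theta)\ge1-a. \tag{5}
$$
Fix an attack, a launch time $t$, and a history $X_1,\ldots,X_{t-1}$ with $T_\gamma\ge t$. Let $\widetilde{\mathbb E}$ be the conditional expectation given this history. For $n\ge t$ put $\tau=T_\gamma\wedge n$. Summing drifts,
$$
\widetilde{\mathbb E}\sum_{k=t}^{\tau}\Gamma_r(B_{k-1},\pi_{t,k})\le\widetilde{\mathbb E}[B_\tau^r]\le v^r,\qquad v:=\big(\widetilde{\mathbb E}[B_\tau^2]\big)^{1/2}<\infty. \tag{6}
$$

We next bound the overshoot. Let $N=\widetilde{\mathbb E}[\tau-t+1]$. By (5) and (6), $(1-a)N\le v^2$. Since $B_{\tau-1}<b$, we have $B_\tau\le b+1+|s(X_\tau)|$, and
$$
\widetilde{\mathbb E}[s(X_\tau)^4]\le\widetilde{\mathbb E}\sum_{k=t}^\tau s(X_k)^4\le CN.
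$$
Thus $v\le b+1+C\sqrt v$, which implies $v\le b+C\sqrt b$.

Now fix $\eta>0$. Lemma III.1 below and (6) give
$$
\widetilde{\mathbb E}\sum_{k=t}^\tau c(\pi_{t,k})\le(1+\eta)\frac{\kappa a^a}{2-a}\big(b+C\sqrt b\big)^{2-a}+C_\eta\big(b+C\sqrt b\big).
$$
The right side does not depend on $n$, $t$, the history or the attack. Since $2-a>1$, it is asymptotic to $(1+\eta)d^\star(\gamma)$. Let $n\to\infty$, then $\gamma\to\infty$, then $\eta\to0$. ∎

**Lemma III.1.** Under (A), for every $\eta>0$ there is $C_\eta$ such that, for all $y\ge0$ and $\theta\in\mathcal A$,
$$
c(\theta)\le(1+\eta)\frac{\kappa a^a}{2-a}\,\Gamma_{2-a}(y,\theta)+C_\eta\,\Gamma_1(y,\theta).
$$

*Proof:* Write $m=m(\theta)$. By (5), both drifts are nonnegative and $\Gamma_1\ge\max\{m,u(y)-y\}$. For any fixed $\delta,y_0>0$, the drift $\Gamma_1$ is therefore bounded away from zero when $m>\delta$ or $y<y_0$. As $c$ is bounded, it suffices to treat $m\le\delta$ and $y\ge y_0$, with $\delta$ and $y_0$ of our choice.

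Let $f=u^{2-a}$. As $y\to\infty$,
$$
f(y)-y^{2-a}\sim\tfrac12(2-a)(1-a)y^{-a},\quad f'(y)\sim(2-a)y^{1-a},\quad f''(y)\sim(2-a)(1-a)y^{-a}.
$$
For $y>1$, convexity and Taylor's formula give
$$
f(y+s)\ge f(y)+f'(y)s+\tfrac12s^2\,\mathbf 1_{\{s^2\le y\}}\inf_{|z-y|\le\sqrt y}f''(z).
$$
Also $\mathbb E_\theta[s^2\mathbf 1_{\{s^2\le y\}}]\ge\mathbb E_\theta[s^2]-C/y$. Given $\eta'\in(0,1)$, we can thus choose $\delta$ and $y_0$ so that
$$
\frac{\Gamma_{2-a}(y,\theta)}{(1-\eta')(2-a)}\ \ge\ (1-a)y^{-a}+a\cdot\frac{y^{1-a}m}{a}\ \ge\ \Big(\frac ma\Big)^a. \tag{7}
$$
The last step is the weighted arithmetic–geometric mean inequality. For small $\delta$ we also have $c(\theta)\le(1+\eta')\kappa m^a$. Taking $\eta'$ small completes the proof. ∎

We turn to the adversary. Put $\epsilon(x)=\epsilon_0x^{-1/a}$ for $x\ge1$. When launched at time $t$, the attack $\psi^\star$ starts from $\Lambda^t_{t-1}=1$ and uses
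$$
\pi_{t,k}=\pi_{\epsilon(\Lambda^t_{k-1})},\qquad \Lambda^t_k=\max\big\{1,\ \Lambda^t_{k-1}L_{\pi_{t,k}}(X_k)\big\},\qquad k\ge t. \tag{8}
$$
The adversary thus eases off when the evidence against it grows. The attack does not involve $\gamma$, the detector, or any observation made before the launch.

**Proposition III.3 (The attack).** Under (B),
$$
\inf_{T\in\mathcal T_\gamma}J(T,\psi^\star)\ge(1-o(1))\,d^\star(\gamma),\qquad n(\gamma,\psi^\star)\ge\Big(\frac{2-a}{2+a}-o(1)\Big)\gamma.
$$
In particular $\psi^\star$ is covert, since the rule $T\equiv\lceil\gamma\rceil$ shows that $n(\gamma,\psi^\star)\le\lceil\gamma\rceil$.

*Proof:* Replacing $T$ by $T\wedge n$ increases neither damage nor delay. We may therefore assume that $T$ is bounded and that $N:=\mathbb E_\infty[T]\ge\gamma-1$.

Write $\Lambda_k=\Lambda_k^1$, $\ell_k=L_{\pi_{1,k}}(X_k)$ and $c_k=c(\pi_{1,k})$. Let $w_0=1$ and $w_j=\Lambda_j-\Lambda_{j-1}\ell_j\ge0$ for $j\ge1$. Then
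$$
\Lambda_{k-1}=\sum_{j=0}^{k-1}w_j\prod_{i=j+1}^{k-1}\ell_i, \tag{9}
$$
and $\Lambda_k-\sum_{j\le k}w_j$ is a $\mathbb P_\infty$-martingale with mean zero.

On $\{w_j>0\}$ we have $\Lambda_j=1$, so $\Lambda^{j+1}_k=\Lambda_k$ for all $k\ge j$. On this event, a change of measure in (2) with $t=j+1$ gives
$$
\mathbb E_\infty\Big[\sum_{k>j}\mathbf 1_{\{T\ge k\}}\,c_k\prod_{i=j+1}^{k-1}\ell_i\,\Big|\,\mathcal F_j\Big]\le J(T,\psi^\star)\,\mathbf 1_{\{T>j\}}.
$$
Multiply by $w_j$, take expectations, and sum over $j$. By (9) and the bound $\mathbb E_\infty\sum_{j<T}w_j\le\mathbb E_\infty[\Lambda_T]$,
$$
\mathbb E_\infty\sum_{k=1}^Tc_k\Lambda_{k-1}\le J(T,\psi^\star)\,\mathbb E_\infty[\Lambda_T]. \tag{10}
$$

By (B), $x\,c(\pi_{\epsilon(x)})\to\kappa\epsilon_0^a$ as $x\to\infty$. Part (i) of Lemma III.2 below then yields
$$
J(T,\psi^\star)\,\mathbb E_\infty[\Lambda_T]\ge(1-o(1))\,\kappa\epsilon_0^aN. \tag{11}
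$$
Set $p=2/a$ and $\alpha_r=r(r-1)\epsilon_0^2/2$. Jensen's inequality and part (ii) of the lemma give $\mathbb E_\infty[\Lambda_T]\le(1+o(1))(\alpha_pN)^{1/p}$. Since $\alpha_p=\epsilon_0^2(2-a)/a^2$,
$$
\frac{\kappa\epsilon_0^aN}{(\alpha_pN)^{1/p}}=d^\star(N), \tag{12}
$$
and the first assertion follows.

For the second, repeat the derivation of (10) with $c_k$ replaced by $1$. The worst-case delay of $T$ is at least $N_1/\mathbb E_\infty[\Lambda_T]$, where $N_1=\mathbb E_\infty\sum_{k=1}^T\Lambda_{k-1}$. By part (ii) and Hölder's inequality,
$$
\frac{N_1}{\mathbb E_\infty[\Lambda_T]}\sim\frac{\mathbb E_\infty[\Lambda_T^{p+1}]}{\alpha_{p+1}\mathbb E_\infty[\Lambda_T]}\ge\frac{\mathbb E_\infty[\Lambda_T^p]}{\alpha_{p+1}}\sim\frac{\alpha_p}{\alpha_{p+1}}N=\frac{2-a}{2+a}N.\qquad∎
$$

**Lemma III.2.** Assume (B), and keep the notation of the preceding proof. The following hold uniformly over bounded stopping times $T\ge1$ as $N=\mathbb E_\infty[T]\to\infty$.

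(i) For each fixed $x_0$, the expected number of $k\le T$ with $\Lambda_{k-1}\le x_0$ is $o(N)$ under $\mathbb P_\infty$.

(ii) $\mathbb E_\infty[\Lambda_T^p]\sim\alpha_pN$ and $\mathbb E_\infty[\Lambda_T^{p+1}]\sim\alpha_{p+1}N_1$.

*Proof:* Let $r\in\{p,p+1\}$, and note that $p>2$. For $z\ge-1$,
$$
\big|(1+z)^r-1-rz-\tfrac12r(r-1)z^2\big|\le C\big(|z|^3+|z|^{p+1}\big).
$$
For $x\ge1$ write $\epsilon=\epsilon(x)$ and $L=1+\epsilon U_\epsilon$. Since $\mathbb E_q[U_\epsilon]=0$ and $x^p\epsilon^2=\epsilon_0^2$,
$$
\mathbb E_q[(xL)^r]-x^r=x^{r-p}\big(\alpha_r\mathbb E_q[U_\epsilon^2]+O(\epsilon)\big).
$$
Replacing $xL$ by $\max\{1,xL\}$ adds at most the probability that $xL<1$. By Chebyshev's inequality, this probability tends to zero as $x\to\infty$. Hence
$$
\mathbb E_\infty[\Lambda_T^r]=1+\mathbb E_\infty\sum_{k=1}^T\Lambda_{k-1}^{r-p}\big(\alpha_r+e_r(\Lambda_{k-1})\big), \tag{13}
$$
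where $e_r$ is bounded and vanishes at infinity. In particular, $\mathbb E_\infty[\Lambda_T]\le(CN)^{1/p}=o(N)$.

Next let $\varphi(x)=x-\sqrt x$, which satisfies $\varphi(\max\{1,x\})\ge\varphi(x)$ for $x\ge0$. For $x\ge1$,
$$
\mathbb E_q[\varphi(\max\{1,xL\})]-\varphi(x)\ge1-\mathbb E_q[\sqrt L]=\tfrac12\|\sqrt L-1\|_2^2\ge\tfrac18\|L-1\|_1^2\ge\frac{\epsilon(x)^2}{C}.
$$
The last two steps use the Cauchy–Schwarz inequality, the second in the form $\mathbb E_q|U_\epsilon|\ge(\mathbb E_q[U_\epsilon^2])^2/\mathbb E_q|U_\epsilon|^3$. Summing these drifts, the expected number in (i) is at most $C\epsilon(x_0)^{-2}\mathbb E_\infty[\Lambda_T]=o(N)$.

Finally, split the error term in (13) according to whether $\Lambda_{k-1}\le x_0$, and take $x_0$ large. Together with (i) and $N_1\ge N$, this proves (ii). ∎

We can now state the main result.

**Proposition III.4 (Value of the game and uniqueness of the detector).** Under (A) and (B),
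$$
\underline d(\gamma)\sim\overline d(\gamma)\sim\kappa\Big(\frac{a^2}{2-a}\Big)^{a/2}\gamma^{1-a/2},
$$
and this value is attained asymptotically by the rule (4) and the attack (8). Moreover, suppose that $T'_\gamma\in\mathcal T_\gamma$ satisfies $J(T'_\gamma,\psi^\star)\le(1+o(1))d^\star(\gamma)$ along a sequence $\gamma\to\infty$. Then, along that sequence,
$$
\mathbb E_\infty|T'_\gamma-T_\gamma|=o(\gamma). \tag{14}
$$

*Proof:* The first assertion combines Propositions III.2 and III.3.

Both $T_\gamma$ and $T'_\gamma$ have mean $(1+o(1))\gamma$ under $\mathbb P_\infty$. Otherwise, Proposition III.3 applied at level $(1+\eta)\gamma$, for some fixed $\eta>0$, would contradict their damage bounds. Truncate both rules at a deterministic time so large that their means change by at most $1$. It suffices to prove (14) for the truncated rules.

For a bounded stopping time $T$ put $Z_T=\Lambda_T/(\alpha_p\gamma)^{1/p}$. If $T$ is either of our two rules, Lemma III.2 gives $\mathbb E_\infty[Z_T^p]\to1$, while (11) and (12) give $\liminf\mathbb E_\infty[Z_T]\ge1$. Since $p>2$, it follows that $\mathbb E_\infty[(Z_T-1)^2]\to0$. Thus $Z_T^p\to1$ in probability, and hence in $L^1$ by Scheffé's lemma.

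Let $T''=T_\gamma\vee T'_\gamma$. On every path, $Z_{T''}$ equals $Z_{T_\gamma}$ or $Z_{T'_\gamma}$, so $Z_{T''}^p\to1$ in $L^1$ as well. Lemma III.2 now gives $\mathbb E_\infty[T'']\sim\gamma$. Since $|T'_\gamma-T_\gamma|=2T''-T'_\gamma-T_\gamma$, we obtain (14). ∎

Uniqueness excludes a large class of standard procedures. Call $\tau$ a *scan rule* if
$$
\tau=\inf\{k:(X_j,\ldots,X_k)\in\mathcal C_{k-j+1}\text{ for some }j\le k\},
$$
where each measurable set $\mathcal C_n\subset\mathcal X^n$ is invariant under reversal of the coordinates. The sets may depend on $\gamma$. This class contains Page's CuSum rule with any score function. It also contains the generalized likelihood ratio and mixture CuSum rules for i.i.d. alternatives, their window-limited versions, moving sums, and Shewhart charts.

**Corollary III.1 (CuSum is not minimax).** Under (A) and (B), there is $\eta>0$ such that, for all large $\gamma$, every scan rule $\tau\in\mathcal T_\gamma$ satisfies $J(\tau,\psi^\star)\ge(1+\eta)\,d^\star(\gamma)$.

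The proof is in Appendix B.

**Remark III.1.** Equality holds in the last step of (7) when $m=a/y$. Adding the drift $a/y$ to a Bessel process of dimension $2-a$ gives one of dimension $2+a$, which is the first process conditioned never to return to zero. Informally, the best attack imitates a long excursion of the detector's statistic under normal operation. The proofs do not use this interpretation.

We now identify $a$ and $\kappa$ for the damage (1). Call a family $\{q_\theta\}$, indexed by a neighborhood of $0\in\mathbb R^d$, *smooth* if it has the following two properties as $\theta\to0$.

- There are a vector $\dot L$ and a symmetric matrix $\ddot L$ of functions such that, for every $r<\infty$, their entries lie in $L^r(q)$ and
$$
L_\theta=1+\theta^\top\dot L+\tfrac12\theta^\top\ddot L\theta+o(|\theta|^2)\quad\text{in }L^r(q). \tag{15}
$$
- The Fisher information $I=\mathbb E_q[\dot L\dot L^\top]$ is nonsingular, and $D(q\|q_\theta)\sim\frac12\theta^\top I\theta$.

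A minimal exponential family is smooth at every interior parameter. Indeed, if $\phi$ is its sufficient statistic, the remainder in (15) is at most $C|\theta|^3(1+|\phi|)^3e^{\delta|\phi|}$ for $|\theta|\le\delta$, and this bound is in $L^r(q)$ for small $\delta$. Smoothness is preserved by $C^2$ changes of parameter.

Let $H_{ij}$ be the component of $\ddot L_{ij}$ orthogonal in $L^2(q)$ to the entries of $\dot L$, and define
$$
\beta=\min\big\{\|\operatorname{tr}(\Sigma H)\|_2:\ \Sigma\succeq0,\ \operatorname{tr}(\Sigma I)=1\big\}. \tag{16}
$$
For $d=1$, $\beta=\|H\|_2/I$ is the mixture curvature of the family [19], and $H$ is the score used to test for parameter heterogeneity [20]. In a one-parameter exponential family with standardized sufficient statistic $\phi$,
$$
H=\phi^2-1-\mathbb E_q[\phi^3]\,\phi,\qquad \beta^2=\mathbb E_q[\phi^4]-(\mathbb E_q[\phi^3])^2-1.
$$

**Proposition III.5 (Smooth families).** Let the family be smooth, let $c$ be given by (1), and let $\mathcal A$ be a fixed, sufficiently small neighborhood of $0$. If $\beta>0$, then (A) and (B) hold with $a=\rho$ and $\kappa=\beta^{-\rho}$. Consequently,
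$$
\underline d(\gamma)\sim\overline d(\gamma)\sim\Big(\frac{\rho^2}{(2-\rho)\beta^2}\Big)^{\rho/2}\gamma^{1-\rho/2}.
$$
If $\beta=0$, then $\underline d(\gamma)/\gamma^{1-\rho/2}\to\infty$.

*Proof:* Let $\Sigma_*$ attain the minimum in (16), and define $\zeta\in\mathbb R^d$ by $\operatorname{tr}(\Sigma_*\ddot L)=\operatorname{tr}(\Sigma_*H)+\zeta^\top\dot L$. Diagonalize $I^{1/2}\Sigma_*I^{1/2}=\sum_ip_ie_ie_i^\top$ with orthonormal $e_i$, so that $p_i\ge0$ and $\sum_ip_i=1$. Let $V$ take each value $\pm I^{-1/2}e_i$ with probability $p_i/2$. Then $V$ has mean zero and covariance $\Sigma_*$, and $V^\top IV=1$.

For small $h>0$, let $\pi^h$ be the law of $hV-\frac12h^2\zeta$. By smoothness,
$$
L_{\pi^h}=1+\tfrac12h^2\operatorname{tr}(\Sigma_*H)+o(h^2)\ \text{ in every }L^r(q),\qquad c(\pi^h)\sim(h^2/2)^\rho. \tag{17}
$$

Suppose that $\beta=0$. Then $\Delta(\pi^h)\le\|L_{\pi^h}-1\|_2^2=o(h^4)$. For any constant $K$, the choice $h=K\gamma^{-1/4}$ eventually satisfies $\Delta(\pi^h)\le1/\gamma$. Hence $\gamma^{\rho/2}\omega(\gamma)\to\infty$, and Proposition III.1 gives the last assertion.

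Suppose that $\beta>0$. Then (17), with $\epsilon=\beta h^2/2$, gives (B). For (A), take $s=\operatorname{tr}(\Sigma_*H)/\beta$. This function has norm one, and it has mean zero because $\mathbb E_q[L_\theta]\equiv1$. Since $\beta s$ is the element of least norm in a convex set,
$$
\mathbb E_q[s\operatorname{tr}(\Sigma H)]\ge\beta\operatorname{tr}(\Sigma I)\qquad\text{for all }\Sigma\succeq0.
$$
Apply this with $\Sigma=\theta\theta^\top$. As $s$ is orthogonal to $\dot L$, (15) gives
$$
m(\theta)=\tfrac12\mathbb E_q[s\,\theta^\top H\theta]+o(|\theta|^2)\ge(\beta-o(1))\,D(q\|q_\theta).
$$
On a small neighborhood, therefore, $m(\theta)\ge|\theta|^2/C$, and both $c(\theta)$ and $\mathbb E_\theta[s^4]\le\|L_\theta\|_2\|s^4\|_2$ are bounded. If $m(\theta)\to0$, then $\theta\to0$, so $\mathbb E_\theta[s^2]\to1$ and $c(\theta)\le(1+o(1))\beta^{-\rho}m(\theta)^\rho$. This is (A). ∎

## IV. Application to Gaussian and exponential models

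For the two models of [6], the conditions can be checked on parameter sets of any fixed size. Throughout this section the damage is (1). Expansions of likelihood ratios hold in every $L^r(q)$, by (15).

### A. Gaussian probability density functions

Let $q$ be the $N(0,1)$ pdf. For $\theta=(\mu,\sigma^2)$, let $q_\theta$ be the $N(\mu,1+\sigma^2)$ pdf. Fix $M>0$.

**Proposition IV.1 (Gaussian pdfs).**

(i) Let $\mathcal A=[-M,M]\times[0,M]$ or $\mathcal A=[-M,M]\times\{0\}$. For every $\rho\in(0,1)$, conditions (A) and (B) hold with $a=\rho$ and $s(x)=(x^2-1)/\sqrt2$, and
$$
\underline d(\gamma)\sim\overline d(\gamma)\sim\Big(\frac{\rho^2}{4-2\rho}\Big)^{\rho/2}\gamma^{1-\rho/2}.
$$

(ii) Let $\mathcal A=[0,M]\times\{0\}$ or $\mathcal A=\{0\}\times[0,M]$. For $\rho<1/2$, conditions (A) and (B) hold with $a=2\rho$, and
$$
\underline d(\gamma)\sim\overline d(\gamma)\sim\Big(\frac{\rho^2}{1-\rho}\Big)^{\rho}\gamma^{1-\rho}. \tag{18}
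$$

*Proof:* In each case $s$ will be a polynomial, and $m(\theta)\to0$ will force $\theta\to0$. The moment requirements in (A) are then immediate.

In (i), $m(\theta)=(\mu^2+\sigma^2)/\sqrt2$, and
$$
D(q\|q_\theta)=\frac{\mu^2-\sigma^2}{2(1+\sigma^2)}+\frac12\log(1+\sigma^2)\le\frac{m(\theta)}{\sqrt2}.
$$
Thus (A) holds with $\kappa=2^{-\rho/2}$. Let $\pi_\epsilon$ be uniform on $(\pm\mu,0)$, where $\mu^2=\sqrt2\,\epsilon$. Then $c(\pi_\epsilon)=\kappa\epsilon^\rho$ and
$$
L_{\pi_\epsilon}(x)=e^{-\mu^2/2}\cosh(\mu x)=1+\epsilon s(x)+o(\epsilon),
$$
which gives (B).

In (ii), take $s(x)=x$ for the first action set and $s(x)=(x^2-1)/\sqrt2$ for the second. Then $m=\mu$ and $m=\sigma^2/\sqrt2$, respectively. In both cases $D(q\|q_\theta)\sim m^2/2$ and $L_\theta=1+ms+o(m)$. Both conditions hold with $\kappa=2^{-\rho}$, where $\pi_\epsilon$ is the pure action with $m=\epsilon$.

The formulas now follow from Proposition III.4. ∎

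For example, take $\rho=1/2$ and $\sigma=0$, so that each observation contributes damage $|\mu|/\sqrt2$. By (3), a stationary adversary causes at most about $0.543\sqrt\gamma$. The minimax damage is $12^{-1/4}\gamma^{3/4}$ to first order, and the attack (8) forces a worst-case delay of at least $(3/5-o(1))\gamma$.

In the one-sided case (ii), the exponent of [6] is unchanged. For $\rho=1/4$, the constant in (18) is about $0.537$, while numerical maximization of (3) gives about $0.474$.

**Remark IV.1.** The requirement that the variance be at least $1$ is essential. Suppose that the variance may also take values in $[1-\delta,1]$, where $0<\delta<1$. Let $W$ be a standard Brownian motion, and let $\tau$ be the minimum of $\delta$ and the first time that $|W|=M$. By the strong Markov property, the mixture of the laws $N(W_\tau,1-\tau)$ is the law of $W_1$. This mixed action has $L_\pi=1$ and $c(\pi)>0$, so the minimax damage is $\Theta(\gamma)$ by Proposition III.1.

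### B. Exponential probability density functions

After rescaling, let $q(x)=e^{-x}$ for $x\ge0$, and let $q_\theta$ be the exponential pdf with mean $1+\theta$.

**Proposition IV.2 (Exponential pdfs).** Let $\mathcal A\subset(-1,\infty)$ be a compact interval with $0$ in its interior. For every $\rho\in(0,1)$, conditions (A) and (B) hold with $a=\rho$ and $s(x)=\frac12x^2-2x+1$, and
$$
\underline d(\gamma)\sim\overline d(\gamma)\sim\Big(\frac{\rho^2}{8-4\rho}\Big)^{\rho/2}\gamma^{1-\rho/2}.
$$
If instead $\mathcal A=[0,M]$ and $\rho<1/2$, then the conditions hold with $a=2\rho$, and (18) holds.

*Proof:* Direct computation gives $\mathbb E_q[s^2]=1$, $m(\theta)=\theta^2$, and
$$
D(q\|q_\theta)=\log(1+\theta)-\frac{\theta}{1+\theta}\sim\frac{\theta^2}2,\qquad L_\theta(x)=1+\theta(x-1)+\theta^2s(x)+o(\theta^2).
$$
The moments of $s$ are continuous in $\theta$. Hence (A) holds with $\kappa=2^{-\rho}$, and (B) holds with $\pi_\epsilon$ uniform on $\pm\sqrt\epsilon$.

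For $\mathcal A=[0,M]$, use the statistic $x-1$, whose mean is $\theta$, and the pure action $\theta=\epsilon$. Again $\kappa=2^{-\rho}$. In both cases Proposition III.4 applies. ∎

The stationary damage (3) is the same in the Gaussian and exponential models. The two-sided minimax damages differ by the factor $2^{\rho/2}$, because the two families have different curvatures.

## V. Conclusion

We determined the damage that a covert adversary can cause when it may randomize and react to the observations. A Hellinger modulus gives the order of the damage for every set of actions. Under (A) and (B), the game has an explicit first-order value. It is attained by a Bessel rule, which is asymptotically unique, and by a covert attack that does not depend on $\gamma$. In smooth families, the constant is determined by the mixture curvature.

The exact constants concern attacks whose one-step likelihood ratios are close to one in the sense of (B). When the best attacks rely on rare but very informative observations, Proposition III.1 still gives the order, but we have not determined the constant or the optimal detector.

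## Appendix A. Proof of Proposition III.1

*Lower bound.* Let $\psi$ repeat a mixed action $\pi$ with $\Delta(\pi)\le1/\gamma$, and let $T\in\mathcal T_\gamma$. If $\gamma<4$, then $J(T,\psi)\ge c(\pi)\ge\gamma c(\pi)/16$.

Otherwise put $n=\lfloor\gamma/4\rfloor$. There is $j\ge0$ with $\mathbb P_\infty(T>jn)>0$ and
$$
\mathbb P_\infty\big(T>(j+1)n\mid T>jn\big)\ge\tfrac34,
$$
since otherwise $\mathbb E_\infty[T]\le n\sum_{j\ge0}\mathbb P_\infty(T>jn)<4n\le\gamma$.

The total variation distance between the $n$-fold products of $q$ and $L_\pi q$ is at most
$$
\sqrt{1-(\mathbb E_q\sqrt{L_\pi})^{2n}}\le\sqrt n\,\|\sqrt{L_\pi}-1\|_2\le\sqrt{n\Delta(\pi)}\le\tfrac12.
$$
If the attack is launched at time $jn+1$, the conditional probability above is therefore still at least $1/4$. Hence $J(T,\psi)\ge(n+1)c(\pi)/4\ge\gamma c(\pi)/16$. Taking the supremum over $\pi$ proves the lower bound.

*Upper bound.* Write $\omega=\omega(\gamma)$. The set
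$$
\mathcal K=\{f\in L^\infty(q):|f|\le1,\ \mathbb E_q[f^2]\le1/\gamma\}
$$
is convex and weak-* compact. Put $\nu(\pi)=\max_{f\in\mathcal K}\mathbb E_q[(L_\pi-1)f]$.

We claim that $\nu(\pi)\le1/\gamma$ implies $\Delta(\pi)\le1/\gamma$. The function $f_0=(L_\pi-1)/(L_\pi+1)$ satisfies $|f_0|\le1$, $\mathbb E_q[f_0^2]\le\Delta(\pi)$ and $\mathbb E_q[(L_\pi-1)f_0]=\Delta(\pi)$. If $\Delta(\pi)>1/\gamma$, then $f_0/\sqrt{\gamma\Delta(\pi)}\in\mathcal K$, so $\nu(\pi)\ge\sqrt{\Delta(\pi)/\gamma}>1/\gamma$. This proves the claim.

Given any $\pi$, play it with probability $1/(1+\gamma\nu(\pi))$ and stay idle otherwise. The resulting mixed action has $\nu\le1/\gamma$. By the claim,
$$
c(\pi)\le\omega\,(1+\gamma\nu(\pi))\qquad\text{for all }\pi. \tag{19}
$$

We use the Kneser–Fan minimax theorem (see [21]). It states that $\max_f\inf_\pi F=\inf_\pi\max_fF$ when both variables range over convex sets, $F$ is affine in each, the domain of $f$ is compact, and $F$ is continuous in $f$. Take
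$$
F(f,\pi)=\omega+\omega\gamma\,\mathbb E_q[(L_\pi-1)f]-c(\pi).
$$
By (19), some $f\in\mathcal K$ satisfies $F(f,\pi)\ge0$ for all $\pi$. The function $Z=f-\mathbb E_q[f]+1/\gamma$ then obeys
$$
c(\pi)\le\omega\gamma\,\mathbb E_\pi[Z],\qquad |Z|\le3,\qquad\mathbb E_q[Z]=1/\gamma,\qquad\mathbb E_q[Z^2]\le2/\gamma.
$$

Let $R_0=0$, $R_k=(R_{k-1}+Z(X_k))^+$ and $T=\inf\{k:R_k\ge3\}$. Before time $T$, the drift of $R_k^2$ under $\mathbb P_\infty$ is at most $8/\gamma$. Hence $\mathbb E_\infty[T]\ge9\gamma/8$.

On $\{T\ge t\}$, we have $\sum_{k=t}^{T\wedge n}Z(X_k)\le R_{T\wedge n}\le6$ for all $n\ge t$. Taking conditional expectations under any attack and letting $n\to\infty$ gives $J(T,\psi)\le6\omega\gamma$. ∎

## Appendix B. Proof of Corollary III.1

We show that $\mathbb E_\infty|\tau-T_\gamma|\ge\gamma/C$ for all large $\gamma$ and all scan rules $\tau$. If the corollary failed, this would contradict (14) along some sequence. The idea is that the Bessel rule responds differently to a path and to its time reversal, whereas a scan rule does not.

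*Stability of the recursion.* Run (4) on arbitrary real inputs in place of $s(X_k)$, and let $S_k$ be their partial sums. Then $Y_k=B_k-S_k$ satisfies
$$
Y_k=u(Y_{k-1}+S_k)-S_k. \tag{20}
$$
The partial derivatives of the right side are $u'$ and $u'-1$, and their absolute values sum to one. By induction, changing every $S_k$ by at most $\delta$ changes every $Y_k$ by at most $\delta$, and so every $B_k$ by at most $2\delta$.

*A deterministic input.* Let $l=\lfloor\gamma/400\rfloor$ and $\xi=\sqrt{(1-a)l}\le b/20$. Consider the input that equals $0$ for $16l$ steps, then $(b-3\xi)/l$ for $l$ steps, then $0$ for $2l$ steps. Denote its partial sums by $\bar S_k$. For this input $B_{16l}=4\xi$, and since $u(y)\ge y$,
$$
B_{17l}\ge b+\xi. \tag{21}
$$

Now reverse the first $18l$ terms. The new input is $0$ for $l$ steps, then $(b-3\xi)/l$ for $l$ steps, then $0$ for $17l$ steps. Its partial sums are nonnegative, so (20) gives $Y_k\le u(Y_{k-1})$. Hence $Y_{2l}\le\sqrt2\,\xi$ and $B_{2l}\le b-\xi$. The output is nondecreasing, and therefore
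$$
\max_{k\le19l}B_k\le\sqrt{(b-\xi)^2+17\xi^2}\le b-\xi/2. \tag{22}
$$

*Random inputs.* Let
$$
\mathcal E=\Big\{\max_{k\le19l}\Big|\sum_{i\le k}s(X_i)-\bar S_k\Big|<\xi/10\Big\}.
$$
Scale time by $\gamma$ and space by $\sqrt\gamma$. The path $\bar S$ then converges uniformly to a continuous path starting at zero, and $\xi$ converges to a positive constant. Donsker's theorem and the full support of Wiener measure give $\liminf_{\gamma\to\infty}\mathbb P_\infty(\mathcal E)>0$.

Let $\mathcal R$ be the map that reverses the first $18l$ observations. On $\mathcal E$, the partial sums of the reversed sequence stay within $\xi/5$ of those of the reversed deterministic input. By stability, (21) and (22),
$$
T_\gamma\le17l\quad\text{and}\quad T_\gamma\circ\mathcal R>19l\qquad\text{on }\mathcal E.
$$
For a scan rule, the event $\{\tau\le18l\}$ is invariant under $\mathcal R$. On $\mathcal E$, at least one of $|\tau-T_\gamma|$ and $|\tau-T_\gamma|\circ\mathcal R$ is therefore at least $l$. Since $\mathcal R$ preserves $\mathbb P_\infty$,
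$$
\mathbb E_\infty|\tau-T_\gamma|\ge\tfrac12\,l\,\mathbb P_\infty(\mathcal E)\ge\gamma/C.\qquad∎
$$
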